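\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[margin=1.0in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\V}{\mathrm{Var}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}

\title[]{Markov Equilibrium Liquidation Always Exists Only For Homogeneous And Entropic Criteria --- The Smooth Concave Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
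An agent sells a divisible asset whose price is a finite absorbing Markov chain. Each of her selves evaluates the proceeds by the same concave, cash additive, continuous and law invariant criterion. We ask for which criteria every chain has a pure equilibrium that depends only on the price and the remaining inventory. Among criteria that are continuously differentiable away from constant payoffs, we show that these are exactly the positively homogeneous and the entropic ones. For any other criterion in this class, there is a chain with eight transient states that has no $\varepsilon$-equilibrium of this kind for small $\varepsilon$, and the failure survives small perturbations of the chain. In particular, the mean-variance problem with inventory, left open by Bayraktar, Zhang and Zhou, need not have a Markov equilibrium. History dependent equilibria always exist.
\end{abstract}

\maketitle
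\pagestyle{headings}

\section{Introduction}
Suppose an agent owns a divisible asset with Markovian price $X$ and faces the problem
\begin{equation}\label{prob}
\sup_{B}\ K\Big(\sum_{n\ge0}B_n(X_{n+1}-X_n)\Big),
\end{equation}
where the holdings $B_0\ge B_1\ge\dots\ge0$ are adapted and the criterion $K$ depends on the law of the gain. For most criteria, a plan that is optimal today will be abandoned tomorrow. The consistent planning approach of Strotz \cite{Strotz} and Pollak \cite{Pollak} therefore replaces \eqref{prob} by a game among the successive selves of the agent.

For an indivisible asset this is a stopping game, and stationary equilibria need not exist; see \cite{BZZ,CL} for the mean-variance criterion and \cite{NZ} for conditional stopping. Bayraktar, Zhang and Zhou \cite{BZZ} discovered that divisibility restores existence for the mean-standard deviation criterion. That criterion is positively homogeneous, so the size of the position factors out. For the mean-variance criterion it does not, and \cite[Remark 3.1]{BZZ} explains that a proper formulation has to include the remaining inventory in the state. The resulting game has uncountably many players and is left open there. Later work has dealt with different models. \cite{BH} obtains Markov equilibria over a finite horizon, under a continuity condition on the transition kernel that a deterministic inventory violates. \cite{BHWZ} obtains relaxed equilibria under non-exponential discounting, and \cite{LLZ} gives verification results for mean-variance singular control in continuous time.

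This leaves the question of whether existence is due to divisibility or to homogeneity. We answer it for all concave, cash additive, law invariant criteria that are continuous and smooth in the sense of Definition~\ref{def_crit}. Monotonicity is not assumed. Theorem~\ref{main} states that such a criterion has a pure Markov equilibrium in price and inventory on every finite absorbing chain if and only if it is positively homogeneous or entropic. For every other one, even approximate equilibria of this kind fail to exist on an open set of chains. This applies to the mean-variance, mean-semivariance and monotone mean-variance criteria. Among criteria that subtract from the mean a smooth convex nondecreasing function of the standard deviation, only the linear penalty of \cite{BZZ} always gives an equilibrium.

The closest classification is that of Kupper and Schachermayer \cite{KS}, who show that time consistency singles out the entropic family among law invariant risk measures. Our requirement is much weaker: the selves may disagree, provided that they can settle on some Markov plan. In the smooth class, the only criteria gained by this relaxation are the homogeneous ones.

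The new part of the theorem is necessity. Its proof starts from two known obstructions. One is that a jump in the response of a later self can make the objective of an earlier self discontinuous, as observed by Peleg and Yaari \cite{PY}. The other is a cycle of best responses between two states, as in \cite{BZZ,NZ}. Neither suffices alone. Over a finite horizon approximate equilibria always exist, and \cite{BZZ} shows how partial sales can resolve a cycle. We build a state at which the holding must jump, and feed the jump to two states that form a cycle. Each of them is then left with two isolated choices, and partial sales no longer help. The construction needs only a few strict inequalities between marginal valuations, which we express through local utilities in the sense of Machina \cite{Machina}. A rigidity argument shows that these inequalities can be arranged unless the criterion is homogeneous or entropic.

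Section~\ref{sec_model} formulates the game, states the theorem and proves sufficiency. Section~\ref{sec_non} proves necessity. Section~\ref{sec_MV} specializes to the mean-variance problem and gives an explicit example, whose computations are in Appendix~\ref{app}. Section~\ref{sec_hist} treats strategies with memory.

\section{Liquidation Problem with Inventory}\label{sec_model}
\subsection{Criteria}
Let $L^\infty$ be the space of bounded random variables on an atomless probability space, with norm $\|\cdot\|$. Write $Z_n\Rightarrow Z$ if the $Z_n$ are uniformly bounded and converge to $Z$ in law.

\begin{defn}\label{def_crit}
A criterion is a concave, law invariant map $K:L^\infty\to\R$ such that $K(0)=0$, $K(Z+c)=K(Z)+c$ for $c\in\R$, and $K(Z_n)\to K(Z)$ whenever $Z_n\Rightarrow Z$. It is smooth if for each nonconstant $Z$ there is a function $q_Z:\R\to\R$ with
\begin{equation}\label{grad}
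\frac{d}{d\theta}K(Z+\theta D)\Big|_{\theta=0}=\E[q_Z(Z)D],\qquad D\in L^\infty,
\end{equation}
and $q_{Z_n}(z_n)\to q_Z(z)$ whenever $Z_n\Rightarrow Z$ and $z_n\to z$.
\end{defn}

The local utility at $Z$ is $u_Z(z):=\int_0^zq_Z$. We say that $K$ is \emph{homogeneous} if $K(\theta Z)=\theta K(Z)$ for all $\theta\ge0$ and all $Z$. We say that it is \emph{entropic} if it equals
\[
K_\gamma(Z):=-\gamma^{-1}\log\E[e^{-\gamma Z}]
\]
for some $\gamma>0$. By compactness, a criterion is uniformly continuous on the laws carried by any fixed bounded interval.

\begin{Example}\label{eg}
The following are smooth criteria. Here $c>0$ and $\sigma(Z):=(\V[Z])^{1/2}$.

(i) $K(Z)=\E[Z]-\psi(\sigma(Z))$, where $\psi\in C^1[0,\infty)$ is convex and nondecreasing with $\psi(0)=0$. We have $q_Z(z)=1-\psi'(\sigma(Z))(z-\E[Z])/\sigma(Z)$.

(ii) Mean-semivariance: $K(Z)=\E[Z]-c\E[((Z-\E Z)^-)^2]$, with $q_Z(z)=1+2c(z-\E Z)^--2c\E[(Z-\E Z)^-]$.

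(iii) Monotone mean-variance \cite{MMRT}: $K(Z)=\max_m\{m+\E[u(Z-m)]\}$, where $u(0)=0$ and $u'(z)=(1-2cz)^+$. We have $q_Z(z)=u'(z-m)$ for the unique maximizer $m$.

(iv) Shortfall criteria: $K(Z)$ solves $\E[u(Z-K(Z))]=0$, where $u\in C^1$ is concave, $u'>0$ and $u(0)=0$. We have $q_Z(z)=u'(z-K(Z))/\E[u'(Z-K(Z))]$.
\end{Example}

\subsection{Equilibrium Liquidation Strategies}
As in \cite{BZZ}, the price $X$ is a time-homogeneous Markov chain on a finite set $\X\subset\R$ that is eventually constant almost surely. We call it an \emph{absorbing chain} and write $p(x,y)$ for its transition probabilities. Fix the initial holding $A>0$.

A \emph{Markov liquidation strategy} is a map $\phi:\X\times[0,A]\to[0,A]$ with $\phi(x,a)\le a$. A self who arrives at price $x$ with inventory $a$ keeps $\phi(x,a)$ and sells the rest. No regularity of $\phi$ is imposed. If the self at $X_0=x$ keeps $b$ and her successors use $\phi$, then $B_0=b$ and $B_n=\phi(X_n,B_{n-1})$. Define
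\[
H(x,b):=\sum_{n\ge0}B_n(X_{n+1}-X_n),\qquad F(x,b):=K(H(x,b)),\qquad G(x,a):=H(x,\phi(x,a)).
\]
Any inventory that is never sold is valued at $X_\infty$. The proceeds are then $ax+H(x,b)$, and $\|H(x,b)\|\le A(\max\X-\min\X)$. By cash additivity the self maximizes $F(x,b)$, whether or not she counts past proceeds.

\begin{defn}
For $\varepsilon\ge0$, a Markov liquidation strategy $\phi$ is an $\varepsilon$-equilibrium if
\[
F(x,\phi(x,a))\ge F(x,b)-\varepsilon,\qquad \forall\,x\in\X,\ 0\le b\le a\le A.
\]
An equilibrium is a $0$-equilibrium.
\end{defn}

\begin{remark}\label{scale}
Only price increments matter. Multiplying them by $s>0$ gives the same game, with inventory $b$ in the role of $sb$. An $\varepsilon$-equilibrium restricts to an $\varepsilon$-equilibrium for any smaller initial holding.
\end{remark}

\begin{thm}\label{main}
For a smooth criterion $K$ and any $A>0$, the following are equivalent.

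(i) Every absorbing chain has an equilibrium.

(ii) Every absorbing chain with at most eight transient states has an $\varepsilon$-equilibrium for each $\varepsilon>0$.

(iii) $K$ is homogeneous or entropic.

\noindent If (iii) fails, there are $\varepsilon>0$ and a chain with eight transient states that has no $\varepsilon$-equilibrium, and this remains true after any sufficiently small change of the prices and of the transition probabilities out of the transient states.
\end{thm}

\subsection{Existence of an Equilibrium}
Sufficiency is essentially known and does not use smoothness. The homogeneous case follows the fixed point idea of \cite[Theorem 2.1]{BZZ}, and the entropic case is dynamic programming.

\begin{prop}\label{exist}
If a criterion is homogeneous or entropic, then every absorbing chain has an equilibrium.
\end{prop}
\begin{proof}
Let $K$ be homogeneous. For $\xi\in[0,1]^{\X}$, the strategy $\phi(x,a)=\xi(x)a$ gives $F(x,b)=bg_\xi(x)$ for some $g_\xi\in\R^\X$. The gain is bounded and is a polynomial in $\xi$ along almost every path, so $g_\xi$ is continuous in $\xi$. By Brouwer's theorem, some $\xi$ equals the projection of $\xi+g_\xi$ on $[0,1]^\X$. Then $\xi=1$ where $g_\xi>0$ and $\xi=0$ where $g_\xi<0$, so $\phi$ is an equilibrium.

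Let $K=K_\gamma$. Let $v(x,a)$ be the infimum of $\E_x\exp(-\gamma\sum_nB_n(X_{n+1}-X_n))$ over adapted holdings with $B_0\le a$. Rescaling the holdings shows that $v$ is continuous in $a$. It equals $1$ at absorbing states, and
\[
v(x,a)=\min_{b\le a}\sum_yp(x,y)e^{-\gamma b(y-x)}v(y,b).
\]
Let $\phi(x,a)$ be a minimizer. Iteration and bounded convergence give $v(x,a)=\E[e^{-\gamma G(x,a)}]$. The sum above therefore equals $e^{-\gamma F(x,b)}$, and $\phi$ is an equilibrium.
\end{proof}

\section{Non-Existence for the Other Criteria}\label{sec_non}
Throughout this section $K$ is a smooth criterion. Let $U\oplus_\lambda V$ equal $V$ when an independent uniform variable is below $\lambda$, and $U$ otherwise.

\begin{lemma}\label{basic}
Let $Z$ and $Z'$ be nonconstant.

(i) $\E[q_Z(Z)]=1$, the function $q_Z$ is nonincreasing, and $q_{Z+c}(\cdot+c)=q_Z$.

(ii) If $K$ is affine on the segment from $Z$ to $Z'$, then $q_Z(Z)=q_{Z'}(Z')$ a.s.

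(iii) If $Z_n\Rightarrow Z$, $V_n\Rightarrow V$ and $\lambda_n\downarrow0$, then
\[
K(Z_n\oplus_{\lambda_n}V_n)=K(Z_n)+\lambda_n\big(\E[u_Z(V)]-\E[u_Z(Z)]\big)+o(\lambda_n).
\]
\end{lemma}
\begin{proof}
(i) For the first claim take $D=1$ in \eqref{grad}. Let $z<z'$ be atoms of $Z$. Exchanging these values on two events of equal positive probability preserves $K$, so concavity gives $(z'-z)(q_Z(z)-q_Z(z'))\ge0$. The last identity holds at atoms by cash additivity. Any given points can be made atoms by changing $Z$ on an event of small probability, so both facts extend to $\R$.

(ii) The inequality $K(V)\le K(Z)+\E[q_Z(Z)(V-Z)]$ holds for all $V$, with equality at $V=Z'$. Differentiate at $Z'$.

(iii) Integrate \eqref{grad} along the segment from $Z_n$ to $Z_n\oplus_{\lambda_n}V_n$. The functions $q$ at points of this segment converge to $q_Z$ on compact sets, uniformly along the segment. The direction is bounded and vanishes off an event of probability $\lambda_n$. Replacing $q$ by $q_Z$ thus costs $o(\lambda_n)$ and gives $\lambda_n\E[u_Z(V_n)-u_Z(Z_n)]$.
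\end{proof}

We will also use an elementary fact several times. If $f$ is continuous and concave on a compact interval, then $f(b)+db$ has a unique maximizer for all but countably many $d$.

\subsection{Caps}
A \emph{tree} is a chain that moves from parent to child in a finite rooted tree and is absorbed at the leaves. For now, different vertices may carry the same price. Gains are functions of the finitely many paths. A relation holds \emph{in the limit} if it holds up to an error that vanishes as $\varepsilon\downarrow0$, uniformly over all $\varepsilon$-equilibria, all paths and the inventories mentioned.

\begin{remark}\label{select}
Suppose that $F(r,\cdot)=f$ on $[l,m]$ in the limit, where $f$ is continuous. Suppose also that, in the limit, $F(r,\cdot)$ is bounded on $[0,l]$ by a constant less than $f(l')$, for some $l'\in(l,m)$. Let $\phi_n$ be $\varepsilon_n$-equilibria with $\varepsilon_n\to0$, and let $a_n\to a$ in $[l',m]$. Then every limit point of $\phi_n(r,a_n)$ maximizes $f$ on $[l,a]$. To see this, compare $\phi_n(r,a_n)$ first with $l'$ and then with $b\wedge a_n$ for $b\in[l,a]$.
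\end{remark}

\begin{defn}
A tree with root $r$ is a cap $S=(Z,D)$, with $Z$ nonconstant, if for some $\eta\in(0,1)$:

(a) $H(r,b)=Z+(b-1)D$ in the limit for $|b-1|\le\eta$;

(b) $b=1$ is the unique maximizer of $K(Z+(b-1)D)$;

(c) in the limit, $F(r,\cdot)$ is bounded on $[0,1-\eta]$ by a constant less than $K(Z)$.
\end{defn}

These properties persist when $\eta$ is decreased. They imply $\E[q_Z(Z)D]=0$ and, by Remark~\ref{select},
\begin{equation}\label{capG}
G(r,a)=Z+(a\wedge1-1)D\quad\text{in the limit, for $a$ near $1$}.
\end{equation}
Thus the root caps its holding at $1$, and it is indifferent about the last share, whose payoff is $D$. For two caps $S=(Z,D)$ and $S'=(Z',D')$, and $t\in\R$, put
\[
\langle S,S'\rangle_t:=\E[q_Z(Z'+t)D'].
\]
This measures how the root of $S$ values the last share of $S'$, when $S'$ is reached with a small probability through a price increment $t$.

\begin{defn}
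The criterion $K$ has a conflict if there are caps $S_0,\dots,S_3$, each with two transient states, and numbers $t_0,t_2,t_3$ such that
\begin{equation}\label{conflict}
\langle S_1,S_0\rangle_{t_0}<0,\quad \langle S_2,S_1\rangle_{t_2}>0,\quad \langle S_3,S_1\rangle_{t_3}>0,\quad \langle S_2,S_3\rangle_{t_2-t_3}\,\langle S_3,S_2\rangle_{t_3-t_2}<0.
\end{equation}
\end{defn}

We first show that a conflict rules out approximate equilibria, and then that conflicts exist.

To \emph{attach} a tree with root $r'$ to a cap with root $r$, replace $r$ by a new root $\hat r$. With probability $1-\lambda$ it moves as $r$ did, and with probability $\lambda$ it moves to $r'$ with increment $t$. Then add a constant $d$ to all increments out of $\hat r$. This gives
\begin{equation}\label{attach}
H(\hat r,b)=db+\big[H(r,b)\oplus_\lambda(bt+G(r',b))\big].
\end{equation}
The gain $H(r,b)$ depends only on the strategy below $r$, so it still satisfies (a) and (c). By uniform continuity of $K$,
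\begin{equation}\label{close}
F(\hat r,b)-F(r,b)\to0\quad\text{as }\lambda,d\to0,\text{ uniformly over strategies and bounded }b.
\end{equation}

We say that pairs $(Z_\lambda^-,Z_\lambda^+)$ \emph{track} $(Z,D)$ as $\lambda\downarrow0$ if the $Z^\pm_\lambda$ are uniformly bounded and tend to $Z$ in probability, and $(Z_\lambda^+-Z_\lambda^-)/\delta_\lambda\to D$ in $L^1$ for some $\delta_\lambda>0$. In that case, whenever $t_\lambda\to t$ and $U_\lambda\Rightarrow U$ with $U$ nonconstant,
\begin{equation}\label{track}
\delta_\lambda^{-1}\E\big[u_{U_\lambda}(Z_\lambda^++t_\lambda)-u_{U_\lambda}(Z_\lambda^-+t_\lambda)\big]\to\E[q_U(Z+t)D].
\end{equation}
This follows by writing the difference as an integral of $q_{U_\lambda}$.

\subsection{Switches}
The first inequality in \eqref{conflict} produces a state whose holding jumps. We make no claim about how ties near the jump are broken.

\begin{defn}\label{def_switch}
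A tree with root $v$ is a switch with values $V^\pm$ if there is $\eta>0$ with the following property. For every $\rho>0$ there are $\zeta,\varepsilon\in(0,\rho)$ such that each $\varepsilon$-equilibrium admits a set $T$ with $1+\zeta\in T\subset[1-\zeta,1+\zeta]$ and
\[
\|G(v,a)-V^+\|\le\rho\ \text{ on }T,\qquad \|G(v,a)-V^-\|\le\rho\ \text{ on }[1-\eta,1+\zeta]\setminus T.
\]
\end{defn}

\begin{lemma}\label{switch}
Let $S_1=(Z,D)$ and $S_0=(Z_0,D_0)$ be caps with $\langle S_1,S_0\rangle_t<0$. For small $\lambda$, attaching $S_0$ to $S_1$ with a suitable $d$ and rescaling gives a switch. Its values track $(Z,D)$.
\end{lemma}
\begin{proof}
Fix a small $\eta$. By \eqref{capG} and \eqref{attach}, for $|b-1|\le\eta$ the gain $H(\hat r,b)$ equals in the limit
\[
h_d(b):=db+\big[(Z+(b-1)D)\oplus_\lambda(bt+Z_0+(b\wedge1-1)D_0)\big].
\]
The function $f_d(b):=K(h_d(b))=f_0(b)+db$ is concave on each side of $1$. For small $\lambda$,
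\[
f_0'(1+)-f_0'(1-)=-\lambda\big(\langle S_1,S_0\rangle_t+o(1)\big)>0.
\]
Let $d_\lambda:=-f_0'(1-)$, which tends to $-\E[q_Z(Z)D]=0$. The function $f_{d_\lambda}$ attains its maximum over $[1-\eta,1]$ at $1$. Its slope is bounded below by a positive number on some interval $[1,m]$ with $1<m<1+\lambda$.

Choose $d\in(d_\lambda-\lambda,d_\lambda)$ close enough to $d_\lambda$ and outside a countable set. Then $f_d$ has a unique maximizer $b_1<1$ on $[1-\eta,1]$, it is strictly increasing on $[1,m]$, and $f_d(1)<f_d(b_1)<f_d(m)$. Define $a_1\in(1,m)$ by $f_d(a_1)=f_d(b_1)$. The set of maximizers of $f_d$ on $[1-\eta,a]$ is
\[
\{b_1\}\ \text{ if }b_1\le a<a_1,\qquad\{b_1,a_1\}\ \text{ if }a=a_1,\qquad\{a\}\ \text{ if }a_1<a\le m.
\]
As $\lambda\to0$, we have $f_d(b)\to K(Z+(b-1)D)$ uniformly. Hence $b_1\to1$ and $f_d(b_1)\to K(Z)$. By (c) and \eqref{close}, Remark~\ref{select} applies with $l=1-\eta$ and $l'=b_1$.

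Multiply all increments by $a_1$, which moves the jump to $1$, and put $V^-:=h_d(b_1)$ and $V^+:=h_d(a_1)$. Given $\rho$, take a small $\zeta$ with $\|h_d(a_1a)-V^+\|\le\rho/2$ for $a\in[1,1+\zeta]$. Let $T$ consist of those $a\in[1-\zeta,1+\zeta]$ for which $\|G(\hat r,a)-V^+\|\le\rho$. Remark~\ref{select} now gives Definition~\ref{def_switch} for small $\varepsilon$, with the interval starting at $b_1/a_1$. Finally, $(V^+-V^-)/(a_1-b_1)$ is uniformly bounded and equals $d+D$ off an event of probability $\lambda$. This proves tracking.
\end{proof}

Next we build a state that is indifferent between a holding below $1$, which leaves the switch off, and the holding $1$ with the switch on.

\begin{lemma}\label{tie}
Let $(Z,D)$ be a cap. Let a switch with root $v$ and values $V^\pm$ satisfy
\[
J:=\E[u_Z(V^++t)]-\E[u_Z(V^-+t)]>0.
\]
Take $\eta>0$, and then $\eta'\in(0,\eta)$, small enough. For all small $\lambda$ one can attach the switch to a rescaled copy of the cap, so that the increment from the new root $x$ to $v$ tends to $t$ as $\lambda\to0$, and the following holds. There are affine maps $b\mapsto h_x^\pm(b)$ such that, with $f_x:=K(h_x^-(\cdot))$:

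(i) in the limit, $\|H(x,b)-h_x^\pm(b)\|\le\|G(v,b)-V^\pm\|$ for $|b-1|\le\eta$;

(ii) in the limit, $F(x,\cdot)$ is bounded on $[0,1-\eta]$ by a constant less than $f_x(1-\eta')$;

(iii) $f_x$ has a unique maximizer $b_x$, and $b_x\in(1-\eta',1)$;

(iv) $Z_x^-:=h_x^-(b_x)$ and $Z_x^+:=h_x^+(1)$ satisfy $K(Z_x^-)=K(Z_x^+)$ and track $(Z,D)$.
\end{lemma}
\begin{proof}
Put
\[
h^\pm(b):=db+\big[(Z+(b-1)D)\oplus_\lambda(bt+V^\pm)\big],\qquad f^\pm:=K(h^\pm(\cdot)).
\]
Both $f^\pm$ are concave and converge locally uniformly to $K(Z+(b-1)D)$ as $\lambda,d\to0$. Choose $d=d(\lambda)\to0$ so that $f^-$ has a unique maximizer $b_1$. Then $b_1\to1$. By Lemma~\ref{basic}(iii),
\begin{equation}\label{gap}
f^+(b)-f^-(b)=\lambda(J+o(1))\qquad\text{as }\lambda\to0,\ b\to1.
\end{equation}
So $f^+(b_1)>f^-(b_1)$, whereas $f^+(b)<f^-(b_1)$ for each fixed $b>1$ once $\lambda$ is small. Hence there is $a_1>b_1$, with $a_1\to1$, such that $f^+(a_1)=f^-(b_1)$. The slope of $f^-$ on $[b_1,a_1]$ tends uniformly to $\E[q_Z(Z)D]=0$. Therefore \eqref{gap} gives
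\[
\lambda(J+o(1))=f^-(b_1)-f^-(a_1)=o(a_1-b_1).
\]
The difference $h^+(a_1)-h^-(b_1)$ is bounded, and it equals $(a_1-b_1)(d+D)$ off an event of probability $\lambda=o(a_1-b_1)$. Thus $(h^-(b_1),h^+(a_1))$ tracks $(Z,D)$.

Now multiply the increments of the cap by $a_1$, and attach the unchanged switch with parameters $\lambda$, $a_1t$ and $a_1d$. Set $h_x^\pm(b):=h^\pm(a_1b)$ and $b_x:=b_1/a_1$. Then (i) follows from \eqref{attach}, and (iii) and (iv) have been shown. For small $\lambda$, $b\le1-\eta$ implies $a_1b\le1-\eta/2$. By (c) and \eqref{close}, $F(x,b)$ is then below $K(Z)$ by a margin independent of $\lambda$. Since $f_x(1-\eta')\to K(Z-\eta'D)$, we obtain (ii) if $\eta'$ is small.
\end{proof}

\subsection{A Chain without Approximate Equilibria}
\begin{prop}\label{cycle}
If $K$ has a conflict, then there are $\varepsilon>0$ and a chain with the properties in the last sentence of Theorem~\ref{main}.
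\end{prop}
\begin{proof}
By Remark~\ref{scale} we may take $A=2$. Exchanging $(S_2,t_2)$ and $(S_3,t_3)$ if necessary, assume that $\langle S_2,S_3\rangle_{t_2-t_3}<0<\langle S_3,S_2\rangle_{t_3-t_2}$.

\textbf{Step 1: The chain.} By Lemma~\ref{switch} and \eqref{track}, we can fix a switch, made from $S_0$ and $S_1$, that satisfies the hypothesis of Lemma~\ref{tie} for both $(S_2,t_2)$ and $(S_3,t_3)$. Apply that lemma to both, with common $\eta$ and $\eta'$, where $\eta$ also works for the switch. Call the two roots $x$ and $y$, and glue the trees along the switch. For $r\in\{x,y\}$, let $r'$ be the other root and let $\tau_r$ be the price of $r'$ minus that of $r$. Then $\tau_x=-\tau_y\to t_2-t_3$ as $\lambda\to0$. Put
\[
w_r^\pm:=\E[u_{Z_r^+}(\tau_r+Z_{r'}^\pm)]-\E[u_{Z_r^+}(Z_r^+)].
\]
By \eqref{track} we can fix $\lambda$ so that the $Z_r^\pm$ are nonconstant and
\begin{equation}\label{signs}
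w_x^+<w_x^-,\qquad w_y^+>w_y^-.
\end{equation}
Define
\[
c_r:=\E\big[u_{Z_r^-}\big(b_r\tau_r+h_{r'}^-(b_x\wedge b_y)\big)\big]-\E[u_{Z_r^-}(Z_r^-)],\qquad \beta_r:=\frac{c_r-(w_r^++w_r^-)/2}{1-b_r}.
\]
For small $\mu>0$, let each root $r$ move to $r'$ with probability $\mu$, and as before otherwise. Also lower the price of $r$ by $\mu\beta_r$. This is an absorbing chain with eight transient states, and
\begin{equation}\label{Hmu}
H(r,b)=\mu\beta_rb+\big[H_0(r,b)\oplus_\mu\big(b\tau_r-\mu\beta_{r'}b+G(r',b)\big)\big].
\end{equation}
Here $H_0(r,b)$ is the gain in the tree of $r$, which involves the strategy only outside $\{x,y\}$.

Take $\zeta,\varepsilon<\mu^2$ from Definition~\ref{def_switch} with $\rho=\mu^2$. Decrease $\varepsilon$ until the errors in Lemma~\ref{tie}(i) and (ii) are at most $\mu^2$. Suppose that, along a sequence $\mu\to0$, the chain has an $\varepsilon$-equilibrium $\phi$. Let $T$ be its set from Definition~\ref{def_switch}, and let $N:=[1-\eta,1+\zeta]\setminus T$. Uniformly in $b$,
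\begin{equation}\label{H0}
\|H_0(r,b)-Z_r^+\|=O(\mu^2)\ \text{ on }T,\qquad\|H_0(r,b)-h_r^-(b)\|=O(\mu^2)\ \text{ on }N.
\end{equation}

\textbf{Step 2: Each root has two choices.} By \eqref{Hmu}, $F(r,b)=K(H_0(r,b))+o(1)$ uniformly in $b$. Let $a\in[1-\eta',1+\zeta]$. The holding $a\wedge b_r\in N$ is worth $f_r(a\wedge b_r)+o(1)$. So Lemma~\ref{tie}(ii) and (iii) leave two possibilities. Either $\phi(r,a)\in T$, and we say that $r$ \emph{waits} at $a$, or $\phi(r,a)\in N$ and $\phi(r,a)=a\wedge b_r+o(1)$ uniformly.

Consequently, for $a\in T$ we have $G(r,a)\Rightarrow Z_r^+$ if $r$ waits at $a$, and $G(r,a)\Rightarrow Z_r^-$ if it does not. If $a\to b_{r'}$, then $a$ is eventually below $T$, and $G(r,a)\Rightarrow h_r^-(b_x\wedge b_y)$.

\textbf{Step 3: The values of the two choices.} We apply Lemma~\ref{basic}(iii) to \eqref{Hmu}. Since $q$ is locally bounded, the errors in \eqref{H0} change $K$ by $O(\mu^2)$ near $Z_r^\pm$. Let $M_r:=K(Z_r^+)=f_r(b_r)$. Uniformly in $b\in T$,
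\[
F(r,b)=M_r+\mu(\beta_r+w_r^\pm)+o(\mu),
\]
with the upper sign if $r'$ waits at $b$ and the lower sign otherwise. For $b\to b_r$,
\[
F(r,b)=f_r(b)+\mu(\beta_rb_r+c_r)+o(\mu).
\]
Points that maximize $F(r,\cdot)$ over $[0,1+\zeta]\setminus T$ to within $\mu^2$ tend to $b_r$, as in Step 2. Since $f_r\le M_r$, we obtain
\begin{equation}\label{off}
\sup\{F(r,b):b\in[0,1+\zeta]\setminus T\}=F(r,b_r)+o(\mu).
\end{equation}
By the choice of $\beta_r$, with the same rule for the sign,
\begin{equation}\label{on}
F(r,b)-F(r,b_r)=\pm\tfrac\mu2(w_r^+-w_r^-)+o(\mu),\qquad b\in T.
\end{equation}

\textbf{Step 4: The contradiction.} Recall that $\varepsilon=o(\mu)$, and let $\mu$ be small. Suppose $y$ does not wait at some $b\in T$. By \eqref{signs}, \eqref{off} and \eqref{on}, $x$ prefers $b$ to every smaller holding outside $T$ by more than $\varepsilon$. So $x$ waits at $b$. The same relations then force $y$ to wait at $b$, contrary to the supposition.

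Hence $y$ waits at every $b\in T$. By \eqref{on}, $x$ then prefers $b_x$ to every holding in $T$ by more than $\varepsilon$, so $x$ never waits. By \eqref{on} again, $y$ never waits. This is impossible because $T\neq\emptyset$. So for small $\mu$ there is no $\varepsilon$-equilibrium.

\textbf{Step 5: Perturbations.} Fix such $\mu$ and $\varepsilon$. Moving each price by at most $\delta$ changes every gain by at most $2A\delta$. A small change of the transition probabilities out of transient states changes the law of the path little in total variation, because absorption is certain. Both changes move $F$ little, uniformly over strategies. So an $\varepsilon/2$-equilibrium of a nearby chain would be an $\varepsilon$-equilibrium of our chain, and none exists. In particular, we may make the prices distinct.
\end{proof}

\subsection{Existence of a Conflict}
Call a finite-valued $Y$ a \emph{peak} if $\theta=1$ is the unique maximizer of $K(\theta Y)$ over $\theta\ge0$. A peak is nonconstant and satisfies $\E[q_Y(Y)Y]=0$. If a vertex $z$ is absorbed in one step with increment $Y/s$, where $s>0$, then
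\begin{equation}\label{peak}
G(z,a)=((a/s)\wedge1)Y\quad\text{in the limit}.
\end{equation}
Call a function \emph{exponential} if it has the form $Ce^{-\gamma z}$ on $\R$, with $C>0$ and $\gamma\ge0$.

\begin{lemma}\label{nonexp}
If $q:=q_Y$ is not exponential for some peak $Y$, then $K$ has a conflict.
\end{lemma}
\begin{proof}
For finite-valued $W$ put $\Lambda(W,t):=\E[q(W+t)W]$. Call $W$ \emph{balanced} if $\Lambda(W,0)=0$.

\textbf{Step 1: $q(0)>0$.} Otherwise $q$ has a zero $z_0\le0$, because $\E[q(Y)]=1$. We have $q(z)(z-z_0)\le0$, strictly where $q(z)\ne0$. This gives $0=\E[q(Y)Y]<z_0$, a contradiction. We can therefore fix $z_+>0$ with $q>0$ on $(-\infty,z_+]$.

\textbf{Step 2: Opposite signs.} We claim that for arbitrarily small $t>0$ there are balanced $W,W'$ with
\begin{equation}\label{opp}
\Lambda(W,-t)\,\Lambda(W',t)<0.
\end{equation}
For $t\in(0,z_+)$, let $\mathcal M_t$ be the cone of finitely supported signed measures that are nonpositive on $(-\infty,0)$, zero on $[0,t]$ and nonnegative on $(t,\infty)$. Call $t$ \emph{useful} if some $\nu\in\mathcal M_t$ satisfies
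\[
\int q\,d\nu=0\ne\int q(\cdot-t)\,d\nu.
\]
Suppose $t$ is not useful. For $z\notin[0,t]$, add to $\mathrm{sgn}(z)\delta_z$ a nonnegative multiple of $\delta_{z_+}$ or of $-\delta_{-1}$, so that the integral of $q$ vanishes. Doing this first for $z=z_+$ and then for general $z$, we find a constant $R(t)$ with
\[
q(z-t)=R(t)q(z),\qquad z\notin(0,t),
\]
where the endpoints are included by continuity. In particular $R(t)=q(-t)/q(0)$. If no small $t$ were useful, we would get $R(s+t)=R(s)R(t)$ for small $s,t$, and so $R(t)=e^{\gamma t}$ with $\gamma\ge0$. Then $e^{\gamma z}q(z)$ would be constant on each closed half-line, and $q$ would be exponential. Hence there are arbitrarily small useful $t$.

Take such $t$ and $\nu$. Add to $\nu$ a positive multiple of $\delta_{z_+}$ or of $-\delta_{-1}$ to obtain $\nu'\in\mathcal M_t$ with $\int q(\cdot-t)\,d\nu'=0$. Then $\int q\,d\nu'$ and $\int q(\cdot-t)\,d\nu$ are nonzero and have opposite signs. Let the law of $W$ be proportional to $\nu(dz)/z$, and let the law of $W'+t$ be proportional to $\nu'(dz)/(z-t)$. These are positive measures. Both variables are balanced, and \eqref{opp} holds.

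\textbf{Step 3: Four lotteries.} One use of \eqref{opp} gives balanced $W_0,W_1$ and numbers $t_0,t_2$ with $\Lambda(W_0,t_0)<0<\Lambda(W_1,t_2)$. Use \eqref{opp} again, with $t$ so small that $t_3:=t_2-t$ satisfies $\Lambda(W_1,t_3)>0$. This gives balanced $W_2,W_3$ with $\Lambda(W_2,t_3-t_2)\Lambda(W_3,t_2-t_3)<0$.

As $q$ is continuous, monotone and nonconstant, there is $z_*\ne0$ at which it takes a value that it takes nowhere else. Add a small atom at $z_*$ to each $W_j$, and restore balance with a small atom at $z_+$ or $-1$. The strict inequalities persist. The concave function $\Psi_j(b):=\E[u_Y(bW_j)]-\E[u_Y(Y)]$ now has the unique maximizer $b=1$. Indeed, every term of $\Psi_j'(b)=\E[q(bW_j)W_j]$ is nonincreasing in $b$, and the term from $z_*$ changes as soon as $b$ leaves $1$.

\textbf{Step 4: The caps.} Fix $j$. Let the root be absorbed with increment $W_j$ with probability $\lambda$. Otherwise let it move with increment $0$ to a vertex whose last increment is $2Y$. Add $d$ to the increments out of the root. By \eqref{peak}, the gain is in the limit
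\[
db+\big[(2b\wedge1)Y\oplus_\lambda bW_j\big].
\]
Let $f_d(b)$ be its value under $K$. On $[\frac12,2]$ the function $f_0$ is concave, and Lemma~\ref{basic}(iii) gives $f_0=K(Y)+\lambda\Psi_j+o(\lambda)$ uniformly. Maximizers $b_\lambda$ of $f_0$ on $[0,\frac12]$ tend to $\frac12$, since $Y$ is a peak. By the same lemma,
\[
f_0(b_\lambda)=K(2b_\lambda Y)+\lambda\Psi_j(\tfrac12)+o(\lambda)\le K(Y)+\lambda\Psi_j(\tfrac12)+o(\lambda).
\]
Hence, for a suitable $d=o(\lambda)$, the function $f_d$ has a unique maximizer $b^*$ on $[0,2]$, and $b^*\to1$. Multiplying all increments by $b^*$ gives a cap $S_j$ with
\[
Z_j=db^*+[Y\oplus_\lambda b^*W_j]\Rightarrow Y,\qquad D_j=db^*+[0\oplus_\lambda b^*W_j].
\]
It follows that $\lambda^{-1}\langle S_i,S_j\rangle_t\to\Lambda(W_j,t)$ for all $i,j,t$. By Step 3, \eqref{conflict} holds for small $\lambda$.
\end{proof}

It remains to treat criteria whose peaks all have exponential $q$. Let $\cC$ be the set of $Z$ for which $\theta\mapsto K(\theta Z)$ is not linear on $[0,\infty)$. For nonconstant $Z$ put
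\[
\alpha(Z):=K(Z)-\E[q_Z(Z)Z].
\]
By concavity $\alpha(Z)\ge0$, with equality exactly when $K$ is linear on the segment from $0$ to $Z$. Let $\cP:=\{\alpha>0\}\subset\cC$. If $Z_n\Rightarrow Z$ and $Z$ lies in one of these two sets, then so does $Z_n$ for large $n$. The set $\cP$ is nonempty unless $K$ is homogeneous.

\begin{lemma}\label{allexp}
Suppose $K$ is not homogeneous. Then peaks exist. If $q_Y$ is exponential for every peak $Y$, then $q_Z$ is exponential for every nonconstant $Z$ in the norm closure of $\cC$. Its rate $\gamma(Z)$ is continuous under $\Rightarrow$ and is positive on $\cP$.
\end{lemma}
\begin{proof}
A continuous nonincreasing $q\not\equiv0$ is exponential if and only if
\begin{equation}\label{three}
q(z)\ge0\quad\text{and}\quad q(z)q(z')=q\big(\tfrac{z+z'}2\big)^2,\qquad z,z'\in\R.
\end{equation}
This condition passes to pointwise limits.

Let $Z\in\cC$ be finite-valued and put $k(\theta):=K(\theta Z)$. The derivative $k'$ is continuous, nonincreasing and nonconstant on $(0,\infty)$. So the interval $\{k'=k'(1)\}$ has an endpoint $\theta^*\in(0,\infty)$. There are points $\theta_n\to\theta^*$ at which $k'$ takes a value that it takes nowhere else. Each $\theta_n(Z-k'(\theta_n))$ is a peak. Under the hypothesis, $q_{\theta_nZ}$ is therefore exponential, and so is $q_{\theta^*Z}$. By Lemma~\ref{basic}(ii), $q_Z(z)=q_{\theta^*Z}(\theta^*z)$ at the atoms of $Z$.

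Given any $Z\in\cC$ and $z,z'\in\R$, approximate $Z$ by finite-valued variables that have $z$, $z'$ and $(z+z')/2$ as atoms. This proves \eqref{three} for $q_Z$, and the closure follows by another limit. The rate $\gamma(Z)=\log(q_Z(0)/q_Z(1))$ is continuous. If it vanishes, then $q_Z\equiv1$ and $\alpha(Z)=K(Z)-\E[Z]$. But $K(Z)\le\E[Z]$, by concavity and the law of large numbers for independent copies of $Z$. So $Z\notin\cP$.
\end{proof}

\begin{lemma}\label{rates}
Under both hypotheses of Lemma~\ref{allexp}, if $\gamma(\cdot)$ takes at least three values on $\cP$, then $K$ has a conflict.
\end{lemma}
\begin{proof}
By approximation, there are three finite-valued elements of $\cP$ with different rates. Let $U$ be one of them. Subtract a constant so that $\E[q_U(U)U]=0$. Then $K(U)=\alpha(U)>0$, and we can fix $s\in(0,1)$ with $K(bU)<K(U)$ on $[0,s]$. Fix a peak $Y$.

Let the root be absorbed with increment $U$ with probability $1-\lambda$. Otherwise let it move with increment $0$ to a vertex whose last increment is $Y/s$. Add $d$ to the increments out of the root. In the limit the gain is
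\[
h(b)=db+\big[bU\oplus_\lambda((b/s)\wedge1)Y\big].
\]
The function $f:=K(h(\cdot))$ is concave on $[s,\infty)$. Choose $d$ so that $f'(1)=0$. As $\lambda\to0$, we have $d\to0$ and $h(1)\Rightarrow U$. So for small $\lambda$ we have $\max_{[0,s]}f<f(1)$, and $h(b)\in\cP$ for $b$ near $1$.

Suppose $1$ is not the unique maximizer of $f$. Then $f$ is constant between $1$ and some nearby $b\ne1$. By Lemma~\ref{basic}(ii), the variable $\gamma(h(1))h(1)-\gamma(h(b))h(b)$ is constant. Since $Y$ is nonconstant, the two rates are equal. Since they are positive and $U$ is nonconstant, $b=1$, a contradiction. We thus have a cap $S_U$, with $Z=h(1)$ and $D=d+[U\oplus_\lambda0]$.

For two such variables $U,U'$, the number $\langle S_U,S_{U'}\rangle_0$ tends to a positive multiple of $\E[e^{-\gamma(U)U'}U']$. The function $g\mapsto\E[e^{-gU'}U']$ is strictly decreasing and vanishes at $\gamma(U')$. So the limit has the sign of $\gamma(U')-\gamma(U)$. Use the smallest rate for $S_0$ and $S_3$, the middle one for $S_2$, and the largest for $S_1$. Then \eqref{conflict} holds for small $\lambda$ with $t_0=t_2=t_3=0$.
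\end{proof}

\begin{lemma}\label{rigid}
Under both hypotheses of Lemma~\ref{allexp}, if $\gamma(\cdot)$ takes at most two values on $\cP$, then $K$ is entropic.
\end{lemma}
\begin{proof}
We use the norm topology, in which the set of nonconstant variables is connected. Let $\cU$ be a component of the open set $\cP$. The rate is a constant $\gamma>0$ on $\cU$, so $K$ and $K_\gamma$ have the same derivative there. Hence, for some constant $c$, we have $K=K_\gamma+c$ and $\alpha=\alpha_\gamma+c$ on $\cU$, where
\[
\alpha_\gamma(Z):=K_\gamma(Z)-\E[Ze^{-\gamma Z}]/\E[e^{-\gamma Z}].
\]
For nonconstant $Z$, strict concavity of $\theta\mapsto K_\gamma(\theta Z)$ shows that $\alpha_\gamma(\theta Z)$ increases strictly from $0$ on $[0,\infty)$. Since $\alpha$ is continuous and $\cU$ is closed in $\cP$,
\begin{equation}\label{closure}
\text{a nonconstant $Z\in\overline{\cU}$ with $\alpha_\gamma(Z)>-c$ belongs to $\cU$.}
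\end{equation}

\textbf{Case 1: $c\ge0$.} By \eqref{closure} and connectedness, $\cU$ contains all nonconstant variables. Letting $Z\to0$ gives $c=0$, so $K=K_\gamma$.

\textbf{Case 2: $c<0$.} Let $\cV:=\bigcup_{\theta>0}\theta\,\cU$, an open subset of $\cC$. For $Z\in\cV$, let $\theta(Z)>0$ be the solution of $\alpha_\gamma(\theta Z)=-c$. By \eqref{closure}, $\theta Z\in\cU$ for every $\theta>\theta(Z)$. So $\theta(Z)Z$ has rate $\gamma$ and $\alpha(\theta(Z)Z)=0$. Thus $K$ is linear between $0$ and $\theta(Z)Z$. If $\theta(Z)>1$, Lemma~\ref{basic}(ii) gives $\gamma(Z)=\gamma\,\theta(Z)$. In every case
\[
\theta(Z)\le\max\{1,\gamma(Z)/\gamma\}.
\]
Let $Z_n\in\cV$ converge to a nonconstant $Z$. Since $\gamma(Z_n)\to\gamma(Z)$, the numbers $\theta(Z_n)$ are bounded by some $\Theta$. Then $2\Theta Z_n\in\cU$ and $\alpha_\gamma(2\Theta Z)>\alpha_\gamma(\Theta Z)\ge-c$. By \eqref{closure}, $Z\in\cV$. Hence $\cV$ contains all nonconstant variables. However, for an event $\Gamma$ of small positive probability,
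\[
\alpha_\gamma(\theta\mathbf 1_\Gamma)\le-\gamma^{-1}\log(1-\PP(\Gamma))<-c,\qquad\forall\,\theta>0.
\]
So $\mathbf 1_\Gamma\notin\cV$, and this case cannot occur.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Proposition~\ref{exist} shows that (iii) implies (i), and (i) clearly implies (ii). Suppose $K$ is neither homogeneous nor entropic. By Lemmas~\ref{nonexp}--\ref{rigid}, it has a conflict. Proposition~\ref{cycle} then gives the last assertion of the theorem, so (ii) fails.
\end{proof}

\begin{remark}
Every homogeneous criterion, smooth or not, is covered by Proposition~\ref{exist}. We have not settled the case of criteria that are neither smooth nor homogeneous. The theorem also makes no claim about randomized liquidation.
\end{remark}

\section{Mean-Variance Problem}\label{sec_MV}
The next result shows that the formulation proposed in \cite[Remark 3.1]{BZZ} need not have an equilibrium.

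\begin{cor}
Let $K(Z)=\E[Z]-\psi(\sigma(Z))$ be as in Example~\ref{eg}(i). Every absorbing chain has an equilibrium if and only if $\psi$ is linear. For each $c>0$, the criterion $\E[Z]-c\V[Z]$ has no $\varepsilon$-equilibrium on some absorbing chain for some $\varepsilon>0$. The same holds for the mean-semivariance and monotone mean-variance criteria.
\end{cor}
\begin{proof}
In Example~\ref{eg}(i), $K$ is homogeneous exactly when $\psi$ is linear. In (ii) and (iii), $K(\theta Z)$ is a strictly concave quadratic for small $\theta>0$ and nonconstant $Z$. In all three cases $q_Z$ is piecewise affine, so $K$ is not entropic. Apply Theorem~\ref{main}.
\end{proof}

Exact equilibria can already fail for a much simpler reason, of the type found in \cite{PY}. The following example also shows a switch explicitly.

\begin{Example}\label{eg_MV}
Let $K(Z)=\E[Z]-\V[Z]$ and $A=2$. This is equivalent to one unit of the asset and $c=2$. The states $2$, $3.4$, $4$ and $5.4$ are absorbing, and the other transitions are as follows.
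\[
\begin{matrix}
 &\mathbf{2}&\mathbf{2.4}&\mathbf{3}&\mathbf{3.4}&\mathbf{4}&\mathbf{5.4}\\
\mathbf{0.5}&0.5&0&0.5&0&0&0\\
\mathbf{2.4}&0&0&0&0.5&0&0.5\\
\mathbf{3}&0&0.5&0&0.5&0&0\\
\mathbf{3.35}&0&0&0.5&0&0.5&0
\end{matrix}
\]
The chain is absorbed within three steps. At price $3$ with inventory $1.4$, the optimal holdings are $0.6$ and $1.4$. If $\phi(3,1.4)=1.4$, the self at $(0.5,1.4)$ has no best response. If $\phi(3,1.4)=0.6$, the self at $(3.35,1.8)$ has none. Hence there is no equilibrium. See Appendix~\ref{app} for details.
\end{Example}

\section{Comparison with History Dependent Strategies}\label{sec_hist}
Now let each self condition on all past prices and holdings. A pure strategy is \emph{subgame perfect} if, after every history, the current self cannot gain by changing her own holding. The following result shows that the failure in Theorem~\ref{main} is due to the Markov requirement. Its proof adapts the standard arguments of \cite{Harris,HL,APS}.

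\begin{prop}
For every criterion and every absorbing chain, there is a pure subgame perfect strategy.
\end{prop}
\begin{proof}
A plan $\pi=(B_n)$ assigns a holding in $[0,A]$ to each finite price path, and is nonincreasing along paths. Plans form a compact metrizable space under pointwise convergence. The value $J_x(\pi)$ of the objective in \eqref{prob} from $X_0=x$ is continuous on this space. Write $\pi=(b,(\pi_y)_{y\in\X})$, where $b=B_0$ and $\pi_y$ is the continuation after $X_1=y$. Let $\mathcal E_0(x,a)$ be the set of plans with $B_0\le a$, and define
\begin{align*}
\mathcal B_k(b)&:=\{(b,(\pi_y)):\pi_y\in\mathcal E_k(y,b)\ \forall y\},\qquad m_k(x,a):=\sup_{b\le a}\min_{\mathcal B_k(b)}J_x,\\
\mathcal E_{k+1}(x,a)&:=\Big\{\pi\in\bigcup_{b\le a}\mathcal B_k(b):J_x(\pi)\ge m_k(x,a)\Big\}.
\end{align*}
Suppose $\mathcal E_k$ has nonempty values and a compact graph. Then the minimum is lower semicontinuous in $b$. Writing $b=\theta a$ with $\theta\in[0,1]$, we see that $m_k$ is lower semicontinuous in $a$. So $\mathcal E_{k+1}$ has a compact graph. Moreover, $\mathcal E_{k+1}(x,a)$ contains every maximizer of $J_x$ over the compact set $\bigcup_{b\le a}\mathcal B_k(b)$. The sets decrease in $k$ by induction, so $\mathcal E:=\bigcap_k\mathcal E_k$ has nonempty values.

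Let $\pi=(b,(\pi_y))\in\mathcal E(x,a)$. Then $\pi_y\in\mathcal E(y,b)$ for all $y$. For $b'\le a$, take a limit point of minimizers of $J_x$ over $\mathcal B_k(b')$. It is a plan $\pi'=(b',(\pi'_y))$ with $\pi_y'\in\mathcal E(y,b')$ and $J_x(\pi')\le J_x(\pi)$. Start with any plan in $\mathcal E(X_0,A)$. If the current self follows the plan $\pi$, continue with $\pi_y$ at the next price $y$. If she keeps $b'\ne b$, continue with $\pi'_y$. No deviation is profitable after any history.
\end{proof}

\appendix
\section{Computation details}\label{app}
Suppose Example~\ref{eg_MV} has an equilibrium $\phi$. We use the identity
\[
K(U\oplus_{1/2}V)=\tfrac12K(U)+\tfrac12K(V)-\tfrac14(\E[U]-\E[V])^2.
\]
Since $F(2.4,b)=2b-b^2$, we have $\phi(2.4,a)=a\wedge1$. Therefore
\[
F(3,b)=\begin{cases}0.9b-0.75b^2,&b\le1,\\ 0.5-0.1b-(2-b)^2/4,&b\ge1.\end{cases}
\]
The first piece has its maximum $0.27$ at $b=0.6$. The second increases on $[1,1.8]$ and equals $0.27$ at $b=1.4$. So $\phi(3,a)=a\wedge0.6$ for $a<1.4$, $\phi(3,a)=a$ on $(1.4,1.8]$, and $\phi(3,1.4)\in\{0.6,1.4\}$.

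Let $k(a):=K(G(3,a))$ and $m(a):=\E[G(3,a)]$. The function $k$ is continuous and nondecreasing. We have $m(a)=0.9(a\wedge0.6)$ when $\phi(3,a)\le0.6$, and $m(a)=1-0.1a$ when $\phi(3,a)=a\ge1.4$. Moreover,
\[
F(0.5,b)=2b+\frac{k(b)}2-\frac{(b+m(b))^2}4,\qquad F(3.35,b)=0.15b+\frac{k(b)}2-\frac{(b-m(b))^2}4.
\]

\textbf{Case 1: $\phi(3,1.4)=1.4$.} The function $F(0.5,\cdot)$ is strictly increasing on $[0,1.4)$. It jumps down at $1.4$, where $m$ jumps from $0.54$ to $0.86$. So it has no maximizer on $[0,1.4]$.

\textbf{Case 2: $\phi(3,1.4)=0.6$.} We have $F(3.35,\cdot)\le0.225$ on $[0,0.6]$. On $[0.6,1.4]$ its maximum is $0.2385$, attained at $0.84$. On $(1.4,1.8]$ it is concave, with limiting value $0.2721$ and limiting slope $-0.047$ at $1.4$. So it has no maximizer on $[0,1.8]$.

\end{document}
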